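# How high can the identifiability curve be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the regression model $Y=X\beta^*+\varepsilon$ with $n<p$, thresholded LASSO and thresholded basis pursuit recover the sign of a large signal exactly when this sign is *identifiable* with respect to the $l^1$ norm. The identifiability curve of $X$ gives the proportion of identifiable sign vectors with $r$ nonzeros. When $X$ has i.i.d. Gaussian entries and $r/p\to\gamma$, this proportion passes from 0 to 1 as $n/p$ crosses the Donoho–Tanner threshold $\delta_{\rm DT}(\gamma)$. We ask how much better an arbitrary matrix can do.

We first give a variational formula for the best threshold $\delta^*(\gamma)$ over all designs. It is approached by Gaussian designs with block diagonal covariance. Below it, for all but countably many $\gamma$, every matrix identifies an exponentially small proportion of the sign vectors. Our main theorem is the following.

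**At high sampling rates, the Donoho–Tanner threshold is optimal among all matrices through third order:**
$$0\le \delta_{\rm DT}(\gamma)-\delta^*(\gamma)\le C(1-\gamma)^{16/5},\qquad\text{whereas}\qquad 1-\delta_{\rm DT}(\gamma)\sim\tfrac2\pi(1-\gamma)^2 .$$

For Gaussian designs with blocks of bounded size, independence is exactly optimal once $\gamma$ is close to 1. We also compute the effect of weak correlations. It is of fourth order and changes sign at an explicit sampling rate $\delta_c\approx0.1304$. Above $\delta_c$, weak correlations lower the identifiability curve. Below $\delta_c$, arbitrarily weak correlations can beat the Donoho–Tanner threshold.

**Keywords:** Basis pursuit, Correlated designs, Identifiability curve, Phase transition, Sign estimation.

## 1 Introduction

Consider the linear model
$$Y=X\beta^*+\varepsilon,$$
where $X$ is an $n\times p$ matrix with $n<p$ and the target is $\mathrm{sign}(\beta^*)$.

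**Definition 1 (Identifiability)** *A vector $\beta$ is identifiable if it is the only minimizer of $\|b\|_1$ subject to $Xb=X\beta$. The identifiability curve $p^X_{\rm Idtf}(r)$ is the proportion of identifiable vectors among the elements of $\{-1,0,1\}^p$ with $r$ nonzeros.*

Identifiability depends only on the sign. For designs in general position, Tardivel and Bogdan [17] proved that it is necessary and sufficient for thresholded LASSO and thresholded basis pursuit to recover the sign of a sufficiently large signal. The curve therefore measures how well a design serves these estimators. In their simulations, an equicorrelated Gaussian design had nearly the same curve as an i.i.d. one, and they knew of no phase transition theory for correlated designs.

This raises two questions. How high can the curve be if the design is arbitrary? And does correlation raise it or lower it?

For i.i.d. Gaussian matrices the transition was located by Donoho and Tanner [5, 7]. Amelunxen et al. [1] expressed it as a statistical dimension. The same transition occurs for many other matrices [14, 19], but such universality results do not bound the performance of a general design. For correlated Gaussian designs, Takeda and Kabashima [15] found a slight loss by the replica method, and Huang [11] characterized the transition in terms of the covariance.

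For $X$ in general position, $2^r\binom pr\,p^X_{\rm Idtf}(r)$ counts the $(r-1)$-dimensional faces of $\mathrm{conv}(\pm X_1,\dots,\pm X_p)$. Our first question is thus a case of the upper bound problem for centrally symmetric polytopes, surveyed by Novik [13]. The largest $r$ at which the curve can equal 1 is known up to constant factors [12].

We obtain a bound for all matrices that matches the Gaussian threshold asymptotically, and we determine when weak correlation helps. One natural statement remains unproved: that $\delta^*=\delta_{\rm DT}$ exactly on an interval.

### 1.1 Organization of the article

In section 2, Theorem 1 reduces arbitrary designs to correlated Gaussian designs. In section 3, Theorem 2 compares the best design with the i.i.d. one. In section 4, Theorems 3 and 4 describe the effect of correlation. The proofs are in the appendix.

### 1.2 Notations and assumptions

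No rank, normalization or general position assumption is made on $X$.

- $|\cdot|$ is the Euclidean norm. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $g$ is a standard normal variable or vector.
- For $\gamma\in(0,1)$ we set $\zeta:=1-\gamma$. Under $P_\gamma$, the coordinates of a sign vector $s$ are independent, equal to $0$ with probability $\zeta$ and to each of $\pm1$ with probability $\gamma/2$.
- For a sign vector $s$,
$$C(s):=\{z:\ \|z\|_\infty\le1,\ z_i=s_i\text{ if }s_i\ne0\},\qquad N_s(h):=\max_{z\in C(s)}z'h=\sum_{s_i\ne0}s_ih_i+\sum_{s_i=0}|h_i|.$$

The vector $s$ is identifiable if and only if $N_s>0$ on $\ker X\setminus\{0\}$. In that case $C(s)$ meets the row space of $X$, by linear programming duality. Setting a coordinate of $s$ to zero can only increase $N_s$, so $p^X_{\rm Idtf}$ is nonincreasing.

The Donoho–Tanner threshold is
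$$\delta_{\rm DT}(\gamma):=\min_{\tau>0}\psi(\tau),\qquad\psi(\tau):=\gamma(1+\tau^2)+2\zeta\,\mathbb E(g-\tau)_+^2 .$$
The minimizer $\tau=\tau(\gamma)$ solves $\gamma\tau=2\zeta\,\mathbb E(g-\tau)_+$, so it decreases from $\infty$ to $0$ as $\gamma$ grows. This equation gives
$$\delta_{\rm DT}=\gamma+2\zeta\Phi(-\tau),\qquad \tau\,\delta_{\rm DT}=2\zeta\varphi(\tau).\tag{1}$$
As $\zeta\to0$, (1) yields $\tau=\sqrt{2/\pi}\,\zeta+O(\zeta^3)$ and
$$1-\delta_{\rm DT}(\gamma)=\tfrac2\pi\zeta^2+O(\zeta^4).\tag{2}$$

## 2 Gaussian designs are as good as arbitrary designs

Let $\Sigma$ be a positive definite $B\times B$ matrix. With $w\sim\mathcal N(0,\Sigma)$ and $s\sim P_\gamma$ independent, define
$$F_\gamma(\Sigma):=\mathbb E\min_{z\in C(s)}(w-z)'\Sigma^{-1}(w-z),$$
$$\delta_\Sigma(\gamma):=\inf_{t>0}\frac{F_\gamma(t\Sigma)}B,\qquad \delta^*(\gamma):=\inf_{B,\Sigma}\delta_\Sigma(\gamma).$$
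Taking $B=1$ gives $\delta_{\rm DT}$, so $\delta^*\le\delta_{\rm DT}$.

A *$\Sigma$-design* has independent $\mathcal N(0,\Sigma_p)$ rows, where $\Sigma_p$ is block diagonal with blocks $\Sigma$. The last block is truncated if necessary. The next proposition is a direct application of [1].

**Proposition 1** *Let $X$ be a $\Sigma$-design, with $n/p\to\delta$ and $r/p\to\gamma$, both limits in $(0,1)$. Then $\mathbb E\,p^X_{\rm Idtf}(r)$ tends to 1 if $\delta>\delta_\Sigma(\gamma)$ and to 0 if $\delta<\delta_\Sigma(\gamma)$.*

Nothing is gained by leaving this class of designs.

**Theorem 1** *Let $n/p\to\delta$ and $r/p\to\gamma$, both limits in $(0,1)$.*

**Achievability:** *If $\delta>\delta^*(\gamma)$, then some $\Sigma$-design satisfies $\mathbb E\,p^X_{\rm Idtf}(r)\to1$.*

**Converse:** *If $\delta<\delta^*(\gamma')$ for some $\gamma'<\gamma$, then there is $c>0$ such that, for large $p$,*
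$$\sup_{X\in\mathbb R^{n\times p}}p^X_{\rm Idtf}(r)\le e^{-cp}.$$

The function $\delta^*$ is nondecreasing. For all but countably many $\gamma$, the hypothesis of the converse is therefore just $\delta<\delta^*(\gamma)$.

## 3 The Donoho–Tanner threshold is nearly optimal at high sampling rates

**Theorem 2** *There is an absolute constant $C$ such that, for all $\gamma\in(0,1)$,*
$$\delta_{\rm DT}(\gamma)-C(1-\gamma)^{16/5}\le\delta^*(\gamma)\le\delta_{\rm DT}(\gamma).$$

To read this on the identifiability curve, let $\gamma_{\rm DT}$ be the inverse function of $\delta_{\rm DT}$. By (2), $1-\gamma_{\rm DT}(\delta)\sim\sqrt{\pi(1-\delta)/2}$ as $\delta\to1$. Theorems 1 and 2 show that, for an absolute constant $C'$, the curve of *every* design is exponentially small once
$$\lim r/p>\gamma_{\rm DT}(\delta)+C'(1-\delta)^{11/10}.$$
Since the columns may be rescaled freely, this also covers weighted basis pursuit with weights that depend on $X$.

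## 4 When does correlation help?

The next theorem gives the shift of the threshold caused by weak correlation.

**Theorem 3** *Fix $\gamma$ and $B$, and write $\tau=\tau(\gamma)$ and $\delta=\delta_{\rm DT}(\gamma)$. Let $A$ be a symmetric $B\times B$ matrix with zero diagonal. Put $d_i:=\sum_jA_{ij}^2$, and let $\bar d$ be the mean of the $d_i$. As $A\to0$,*
$$\delta_{I+A}(\gamma)=\delta+\frac{\tau^2\delta^2}{12}\big(3(1-\delta)-\tau^2\big)\frac1B\sum_{i\ne j}A_{ij}^4+\frac{\tau^2\delta^3}{4}\,\frac1B\sum_i(d_i-\bar d)^2+O(\|A\|^5).$$
*The factor $3(1-\delta)-\tau^2$ is positive for $\delta>\delta_c$ and negative for $\delta<\delta_c$. Here $\delta_c:=1-\tau_c^2/3$, and $\tau_c$ is the unique positive solution of*
$$(3-\tau^2)(2\Phi(\tau)-1)=2\tau\varphi(\tau).$$

Numerically $\tau_c\approx1.615$ and $\delta_c\approx0.1304$, which corresponds to $\gamma\approx0.027$. Above $\delta_c$, the identity is a strict local optimum among correlation matrices of any fixed size. For $\gamma$ close to 1 it is also a global optimum, however ill-conditioned the competitor.

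**Theorem 4** *For each $B$ there is $\gamma_B<1$ with the following property. If $\gamma\in(\gamma_B,1)$ and $\Sigma$ is a positive definite $B\times B$ matrix that is not a multiple of the identity, then $\delta_\Sigma(\gamma)>\delta_{\rm DT}(\gamma)$.*

### 4.1 Example

Let the columns come in independent pairs, with correlation $a$ within each pair. Then $d_1=d_2$, so the threshold is
$$\delta_{\rm DT}+c\,a^4+O(|a|^5),\qquad c=\frac{\tau^2\delta^2\big(3(1-\delta)-\tau^2\big)}{12}.$$
In particular, $\delta^*(\gamma)<\delta_{\rm DT}(\gamma)$ whenever $\delta_{\rm DT}(\gamma)<\delta_c$.

At the sampling rate $1/3$ used in [17], $c\approx0.0085$. At the rate $0.0535$, where $\tau\approx2$, $c\approx-0.0011$. Effects this small are hard to see in simulations.

## 5 Conclusion

The best identifiability curve is governed by a Gaussian variational problem. At high sampling rates no matrix improves on the i.i.d. design, apart from a term of order at most $(1-\gamma)^{16/5}$ in $n/p$. Below the rate $\delta_c$, the i.i.d. design is not even locally optimal.

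We conjecture that $\delta^*=\delta_{\rm DT}$ on an interval $(\gamma_0,1)$. This would follow if $\gamma_B$ in Theorem 4 could be chosen independently of $B$. Our proof does not give that uniformity.

## 6 Appendix

### 6.1 Main ideas for the proofs of the theorems

**Theorem 1:** If the proportion of identifiable signs is not exponentially small, concentration gives an approximate dual certificate for most signs. Averaging these certificates creates enough room to absorb Gaussian noise. The excess lemma of Bazzi et al. [2] uses a related averaging.

**Theorem 2:** A diagonal scaling in the spirit of Forster [10] equalizes the leverages of the coordinates. Linear statistics of the signs are then nearly Gaussian for every covariance. We use a test vector resembling two steps of message passing [6]. Its second step is conditionally centered, so no incoherence is needed.

**Theorems 3 and 4:** The minimizer defining $F_\gamma$ and its Lagrange multiplier have an explicit joint density, as for the LASSO [9, 18]. When $\Sigma=I$ and the scale is optimal, the multiplier is centered given the minimizer. This removes all terms of order below four.

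### 6.2 Proofs

We use three published results.

**(A)** [1, Theorem I] Let $K\subset\mathbb R^p$ be a closed convex cone with polar $K^\circ$, and put $\mathrm{sd}(K):=\mathbb E\,\mathrm{dist}^2(g,K^\circ)$. Let $G$ be an $n\times p$ standard Gaussian matrix, let $\eta\in(0,1)$, and put $a:=\sqrt{8p\log(4/\eta)}$. The probability that $\ker G\cap K=\{0\}$ is at least $1-\eta$ if $n\ge\mathrm{sd}(K)+a$. It is at most $\eta$ if $n\le\mathrm{sd}(K)-a$.

**(B)** [16, Theorem 4.1.1] Let $P$ be a product measure on a finite product space, and let $\mathcal A$ be an event. Put $d^2(s):=\min_\nu\sum_i\nu\{y:y_i\ne s_i\}^2$, the minimum being over probability measures on $\mathcal A$. Then $\mathbb E\,e^{d^2/4}\le1/P(\mathcal A)$.

**(C)** (Berry–Esseen bounds [3, 4, 8]) Let $T$ be a sum of independent centered variables bounded by $a$, possibly with an independent centered Gaussian term, and let $v=\mathrm{var}\,T$. The Kolmogorov distance from $T$ to $\mathcal N(0,v)$ is at most $Ca/\sqrt v$. The Wasserstein-1 distance is at most $Ca$.

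#### Proof of Proposition 1

Write $X=G\Sigma_p^{1/2}$, and let $s$ be uniform among sign vectors with $r$ nonzeros. Then $s$ is identifiable if and only if $\ker G$ meets $K:=\Sigma_p^{1/2}\{N_s\le0\}$ only at $0$. The polar of $K$ is the cone generated by $\Sigma_p^{-1/2}C(s)$. Hence
$$\frac{\mathrm{sd}(K)}p=\mathbb E_g\min_{\tau\ge0}f_p(\tau),\qquad f_p(\tau):=\frac1p\mathrm{dist}^2\big(g,\tau\Sigma_p^{-1/2}C(s)\big).$$

The function $pf_p(\tau)$ is a sum over blocks. Any two complete blocks of $s$ are asymptotically independent with law $P_\gamma$. By Chebyshev's inequality, $f_p(\tau)\to f(\tau):=F_\gamma(\Sigma/\tau^2)/B$ in probability, with $f(0)=1$.

Moreover, $\sqrt{f_p}$ is Lipschitz uniformly in $p$, and $\sqrt{f_p(\tau)}\ge c\tau-|g|/\sqrt p$ for some $c>0$. So $\min f_p\to\min f=\delta_\Sigma(\gamma)$ in probability. Since $\min f_p\le|g|^2/p$, the convergence also holds in $L^1$. Thus $\mathrm{sd}(K)/p\to\delta_\Sigma(\gamma)$ in probability, and (A) concludes. □

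#### Proof of Theorem 1

Achievability follows from Proposition 1. For the converse, fix $\gamma_1\in(\gamma',\gamma)$ and a matrix $X$. Let $\Pi$ be the orthogonal projection onto its row space, and let $\mathcal A$ be the set of identifiable sign vectors. The curve is nonincreasing, so for large $p$ and all $X$,
$$P_{\gamma_1}(\mathcal A)\ge\tfrac12\,p^X_{\rm Idtf}(r).$$
Define $\theta\ge0$ by $P_{\gamma_1}(\mathcal A)=e^{-\theta^2p/16}$. It suffices to bound $\theta$ from below.

**Approximate certificates.** For each $y\in\mathcal A$, choose $v(y)\in C(y)$ in the row space. Given any $s$, average $v(y)$ over the measure $\nu$ that attains $d(s)$ in (B). The average $\bar v$ lies in the row space and in $[-1,1]^p$. When $s_i\ne0$, it satisfies $|\bar v_i-s_i|\le2\nu\{y_i\ne s_i\}$.

Replacing these coordinates by $s_i$ gives $z(s)\in C(s)$ with $|(I-\Pi)z(s)|\le2d(s)$. By (B) and Jensen's inequality, for $s\sim P_{\gamma_1}$,
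$$\mathbb E|(I-\Pi)z(s)|^2\le\theta^2p.\tag{3}$$

**Averaging.** Put $\lambda:=(1-\gamma_1)/(1-\gamma')<1$. Fix $K>0$ and put $t:=(1-\lambda)/K$. Let $\tilde s\sim P_{\gamma'}$ and $g$ be independent, and let $\xi$ be $g$ clipped coordinatewise to $[-K,K]$. Given $(\tilde s,g)$, draw the $s_i$ independently as follows.

- If $\tilde s_i\ne0$, then $s_i\in\{-1,1\}$ and its mean is $\lambda\tilde s_i-t\xi_i$.
- If $\tilde s_i=0$, then $s_i=0$ with probability $\lambda$ and its mean is $-t\xi_i$.

Both rules are possible because $|t\xi_i|\le1-\lambda$. The $s_i$ are independent, symmetric, and zero with probability $\lambda(1-\gamma')$. So $s\sim P_{\gamma_1}$.

Put $\bar z:=\mathbb E[z(s)\mid\tilde s,g]$ and $\tilde z:=(\bar z+t\xi)/\lambda$. The two rules give $\tilde z\in C(\tilde s)$. By Jensen's inequality, $\bar z$ also satisfies (3).

**A covariance matrix.** Let $\Sigma:=a^2\Pi+(t/\lambda)^2(I-\Pi)$ and $w:=\Sigma^{1/2}g$. Using $\tilde z$ in the definition of $F_{\gamma'}$ gives
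$$p\,\delta^*(\gamma')\le\mathbb E|\Pi(g-\tilde z/a)|^2+\mathbb E|(I-\Pi)(g-\xi-\bar z/t)|^2.$$
Let $a\to\infty$, and put $e_K^2:=\mathbb E(g_1-\xi_1)^2$. Then
$$\delta^*(\gamma')\le n/p+(e_K+\theta/t)^2.$$
With $\eta:=\delta^*(\gamma')-\delta>0$, choose $K$ so that $e_K\le\sqrt\eta/4$. For large $p$ we obtain $\theta\ge t\sqrt\eta/4$, uniformly in $X$. □

#### Proof of Theorem 2

By (2), it suffices to prove that, for small $\zeta$ and all $B$ and $\Sigma$,
$$F_\gamma(\Sigma)\ge B\big(1-\tfrac2\pi\zeta^2-C\zeta^{16/5}\big).$$
All constants in this proof are absolute. Let $\ell\in[\zeta^2/2,\zeta^2]$, to be chosen at the end.

**Scaling.** Consider $\log\det(\Sigma+D)-\ell\sum_i\log D_{ii}$ over positive diagonal matrices $D$. It is at least $\sum_i[\log(\lambda_{\min}(\Sigma)+D_{ii})-\ell\log D_{ii}]$, so it has a minimizer. At this minimizer put
$$R:=(\Sigma+D)^{-1},\qquad Q:=D^{1/2}RD^{1/2}.$$
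The first order conditions say that $Q_{ii}=\ell$. Since $0\prec Q\prec I$,
$$|Q_{ij}|\le\ell,\qquad\sum_jQ_{ij}^2\le\ell.\tag{4}$$

Let $u$ be any random vector with $\mathbb Euu'=I$ and $\mathbb Euw'=0$. Put $h:=R(w-D^{1/2}u)$. Then $\mathbb Ehh'=R$, and
$$\mathbb E\,h'w=\mathbb E\,h'\Sigma h=\mathrm{tr}(R\Sigma)=B(1-\ell).$$
For $z\in C(s)$ we have $(w-z)'\Sigma^{-1}(w-z)\ge2h'w-h'\Sigma h-2N_s(h)$. Therefore
$$F_\gamma(\Sigma)\ge B(1-\ell)-2\sum_iD_{ii}^{-1/2}\,\mathbb E N_{s_i}(\tilde h_i),\tag{5}$$
where $\tilde h:=D^{1/2}h=G-Qu$ and $G:=D^{1/2}Rw\sim\mathcal N(0,Q-Q^2)$. We will make each expectation in (5) nonpositive.

**The test vector.** Write $s_j=(1-b_j)e_j$, where the $e_j$ are uniform signs and the $b_j$ are Bernoulli variables with mean $\zeta$. These variables and $w$ are all independent. Define
$$\kappa:=(1+2\gamma\zeta)^{-1/2},\qquad x_i:=G_i-\kappa\sum_{j\ne i}Q_{ij}e_j,\qquad\sigma_i:=\mathrm{sign}(x_i),$$
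$$u_j:=\kappa\big(e_j+(b_j-\zeta)(\sigma_j-e_j)\big).$$
Let $\mathbb E'$ denote expectation given $(w,e)$. Under $\mathbb E'$, the terms $(b_j-\zeta)(\sigma_j-e_j)$ are independent and centered. Also $\sigma_j$ is independent of $e_j$, so $\mathbb E(\sigma_j-e_j)^2=2$. Hence $\mathbb Euu'=I$ and $\mathbb Euw'=0$.

Fix $i$, and write $\tilde h_i=\sqrt\ell\,(x+y-\sqrt\ell\,u_i)$ with
$$x:=\frac{x_i}{\sqrt\ell},\qquad y:=-\frac{\kappa}{\sqrt\ell}\sum_{j\ne i}Q_{ij}(b_j-\zeta)(\sigma_j-e_j).$$
The variable $b_i$ is independent of $(x,y,e_i)$. Put
$$V:=\mathbb E'y^2=\frac{2\kappa^2\gamma\zeta}{\ell}\sum_{j\ne i}Q_{ij}^2(1-\sigma_je_j)\le4\zeta,\qquad v:=\mathbb EV.$$
Then $\mathrm{var}\,x+v=1-\ell$. By (4), the non-Gaussian summands of $x$ and $y$ are bounded by $2\zeta$. So (C) and the fourth moment formula for independent sums give
$$\mathbb P(|x|\le t)\le Ct\quad(t\ge\zeta),\qquad\mathbb E'y^4\le3V^2+4\zeta^2V\le C\zeta^2.\tag{6}$$

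Let $j\ne l$. Flipping $e_j$ reverses the sign of $\sigma_je_j\sigma_le_l$ unless it changes $\sigma_l$, and such a change requires $|x_l|\le2\ell$. By (6) at the index $l$, $|\mathbb E\sigma_je_j\sigma_le_l|\le C\zeta$. Together with (4), this gives $\mathrm{var}\,V\le C\zeta^2v$. Hence
$$\mathbb E(\sqrt V-\sqrt v)^2\le C\zeta^2.\tag{7}$$

**The mean of $|x+y|$.** Let $g$ be an independent standard normal variable. By (C), applied conditionally on $(w,e)$,
$$\big|\mathbb E'|x+y|-\mathbb E'|x+\sqrt v\,g|\big|\le C\zeta+|\sqrt V-\sqrt v|.$$
Any conditionally centered $T$ satisfies $0\le\mathbb E'|x+T|-|x|\le2\,\mathbb E'T^4/|x|^3$. So the same difference is also at most $C\zeta^2/|x|^3$.

Put $t:=\zeta^{2/5}$. Use the first bound on $\{|x|\le t\}$ and the second elsewhere. By (6), (7) and the Cauchy–Schwarz inequality,
$$\mathbb E|x+y|-\mathbb E|x+\sqrt v\,g|\le C\zeta\sqrt t+C\zeta^2/t^2\le C\zeta^{6/5}.$$

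By Jensen's inequality, $\mathbb E|x+\sqrt v\,g|\le\mathbb E|T|$ for $T:=x+(v+\zeta^{3/2})^{1/2}g$. The variance $m$ of $T$ lies in $[1/2,\,1+\zeta^{3/2}]$. With $\phi_T$ its characteristic function,
$$\mathbb E|T|=\frac2\pi\int_0^\infty\frac{1-\phi_T(\omega)}{\omega^2}\,d\omega.$$
For $\omega\le1/\zeta$, the inequality $\log\cos a\ge-a^2/2-a^4$ on $[-1,1]$ gives $\phi_T(\omega)\ge e^{-m\omega^2/2}(1-\zeta^2\omega^4)$. For $\omega>1/\zeta$, both $|\phi_T(\omega)|$ and $e^{-m\omega^2/2}$ are at most $e^{-1/(2\sqrt\zeta)}$. Thus $\mathbb E|T|\le\sqrt{2m/\pi}+C\zeta^2$, and
$$\mathbb E|x+y|\le\sqrt{2/\pi}+C\zeta^{6/5}.\tag{8}$$

**Conclusion.** If $b_i=1$, then $u_i=\kappa(\zeta e_i+\gamma\sigma_i)$. So $|u_i|\le1$ and $\sigma_iu_i=1+O(\zeta)$. When $|x|>|y|+\sqrt\ell$,
$$|x+y-\sqrt\ell\,u_i|=|x+y|-\sqrt\ell\,\sigma_iu_i.$$
Otherwise the two sides differ by at most $2\sqrt\ell$. By (6), this second case has probability at most
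$$\mathbb P(|x|\le2t)+\mathbb P(|y|>t)\le C\zeta^{2/5}.$$
With (8),
$$\mathbb E\big[|\tilde h_i|\ \big|\ b_i=1\big]\le\sqrt{2\ell/\pi}-\ell+C\zeta^{11/5}.$$
Since $\mathbb Ee_ix=\mathbb Ee_iy=\mathbb Ee_i\sigma_i=0$, we also have
$$\mathbb E\big[e_i\tilde h_i\ \big|\ b_i=0\big]=-\ell\kappa(1+\zeta)=-\ell+O(\zeta^4).$$
Combining the two cases,
$$\mathbb EN_{s_i}(\tilde h_i)\le-\ell+\zeta\sqrt{2\ell/\pi}+C_1\zeta^{16/5}.$$
Choose $\sqrt\ell:=\sqrt{2/\pi}\,\zeta+2C_1\zeta^{11/5}$. For small $\zeta$ this choice is admissible and makes the right side nonpositive. Then (5) gives $F_\gamma(\Sigma)\ge B(1-\ell)$. □

#### Proof of Theorem 3

Let $\Sigma=I+A$. For $t\in\mathbb R^B$, define $F(A,t)$ like $F_\gamma(\Sigma)$, but with the $i$-th factor of $C(s)$ multiplied by $\tau e^{t_i}$. Then $B\delta_\Sigma$ is the infimum of $F(A,t)$ over constant vectors $t$.

At $t=0$, let $z$ be the minimizer, and define
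$$h:=\Sigma^{-1}(w-z),\qquad\chi_i:=\mathbf 1_{\{|z_i|=\tau\}},\qquad J:=\{i:\chi_i=1\}.$$
Let $\mathbb E_0$ denote expectation when $A=0$. Put $q:=1-\delta$ and $\mu:=\tau^2\delta$.

**Lemma 1** *Relative to its law at $A=0$, the triple $(s,z,h)$ has density*
$$L(z)\,e^{-h'Ah/2},\qquad L(z):=\frac{\det\Sigma_{JJ}}{\sqrt{\det\Sigma}}\,e^{-z'(\Sigma^{-1}-I)z/2}=1+\tfrac12z'Az+O(\|A\|^2).$$
*At $A=0$, the pairs $(z_i,h_i)$ are independent and symmetric, and*
$$\mathbb E_0\chi_i=\delta,\qquad\mathbb E_0\chi_iz_i^2=\mu,\qquad\mathbb E_0z_i^2=q.$$
*Given $z$, the first four moments of $h_i$ are then*
$$0,\qquad\chi_i,\qquad-\chi_iz_i,\qquad(3+\tau^2)\chi_i.$$

**Proof:** Optimality means that $h$ lies in the normal cone of $\tau C(s)$ at $z$. The set of such pairs does not depend on $\Sigma$, and $(z,h)\mapsto w=z+\Sigma h$ maps it bijectively onto $\mathbb R^B$.

On a piece where $J$ and $z_J$ are fixed, use $(z_{J^c},h_J)$ as coordinates. The Jacobian is $\det\Sigma_{JJ}$, and
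$$w'\Sigma^{-1}w=z'\Sigma^{-1}z+2z'h+h'\Sigma h.$$
This gives the density.

Now let $A=0$. On $\{\chi_i=1\}$, the variable $h_i\,\mathrm{sign}(z_i)$ is independent of $\mathrm{sign}(z_i)$ and has sub-probability density $(\gamma+2\zeta\mathbf 1_{u>0})\varphi(u+\tau)$. Call its moments $m_k$. The definition of $\tau$ and (1) give $m_0=\delta$ and $m_1=0$.

Integration by parts gives $m_{k+1}=km_{k-1}-\tau m_k$ for $k\ge1$. Hence $m_2=\delta$, $m_3=-\tau\delta$ and $m_4=(3+\tau^2)\delta$. Finally, $1=\mathbb E_0(z_i+h_i)^2=\mathbb E_0z_i^2+\delta$. □

**Derivatives.** The density formula shows that $F$ is smooth. Put $\Gamma_{ij}:=\mathbb Eh_iz_j$.

For a small matrix $K$, replacing $(\Sigma,w)$ by $\big((I+K)\Sigma(I+K)',(I+K)w\big)$ amounts to replacing $z$ by $(I+K)^{-1}z$ in the objective. By the envelope theorem, the first order change of $F$ is $2\,\mathbb Eh'Kz$. Taking $K$ proportional to $A\Sigma^{-1}/2$ gives the first identity below. Rescaling $z_i$ gives the second.
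$$\frac d{da}F(aA,0)\Big|_{a=1}=\sum_{i,j}(A\Sigma^{-1})_{ij}\Gamma_{ij},\qquad\partial_{t_i}F(A,0)=-2\Gamma_{ii}.\tag{9}$$

**Expansion of $\Gamma$.** Expand $\mathbb E_0[h_ie^{-h'Ah/2}\mid z]$ in powers of $A$. By Lemma 1, a monomial has conditional mean zero if some $h_l$ occurs in it exactly once. So there are no terms of order zero or one. The terms of orders two and three are
$$-\frac12\chi_iz_i\sum_lA_{il}^2\chi_l+\frac{3+\tau^2}6\chi_i\sum_lA_{il}^3\chi_lz_l+\frac12\chi_i\sum_l\sum_{m\ne i}A_{il}A_{lm}^2\chi_lz_l\chi_m+\chi_iz_i\sum_{l<m}A_{il}A_{lm}A_{mi}\chi_l\chi_m.$$
Multiply by $z_jL(z)$ and take expectations. For $i\ne j$ this gives
$$\Gamma_{ij}=\frac{\mu(3\delta-2\mu)}6A_{ij}^3+\frac{\mu\delta}2A_{ij}\big[\delta(d_j-A_{ij}^2)-q(d_i-A_{ij}^2)\big]+O(\|A\|^4).$$
On the diagonal,
$$\Gamma_{ii}=-\tfrac12\mu\delta\,d_i+O(\|A\|^3).$$
Insert these in (9), use $A\Sigma^{-1}=A-A^2+O(\|A\|^3)$, and integrate along the ray from $0$ to $A$. The result is
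$$F(A,0)=B\delta+\frac{\mu\delta}{12}(3q-\tau^2)\sum_{i\ne j}A_{ij}^4+\frac{\mu\delta^2}4\sum_id_i^2+O(\|A\|^5).\tag{10}$$

**Optimizing the scale.** We have $F(0,t)=\sum_i\psi(\tau e^{t_i})$, with $\psi'(\tau)=0$ and $\psi''(\tau)=2\delta$. Hence
$$F(A,t)=F(A,0)+\mu\delta\sum_id_it_i+\mu|t|^2+O\big(\|A\|^3|t|+\|A\||t|^2+|t|^3\big).\tag{11}$$
Among constant vectors $t$, there is a local minimum at $t_i=-\delta\bar d/2+O(\|A\|^3)$. It is global, because the objective is convex in the common dilation factor of $C(s)$. It lowers (10) by $B\mu\delta^2\bar d^{\,2}/4+O(\|A\|^5)$, which proves the expansion.

**The sign.** Put $e(\tau):=2\Phi(\tau)-1$. By (1), $q=\tau e/(2\varphi+\tau e)$. So $3q-\tau^2$ has the sign of
$$k(\tau):=(3-\tau^2)e(\tau)-2\tau\varphi(\tau).$$
Here $k(0)=0$, and $k'=4\varphi-2\tau e$ decreases from a positive value to $-\infty$. Thus $k$ is positive before a unique zero $\tau_c$ and negative after it. Since $\delta_{\rm DT}$ increases with $\gamma$ while $\tau$ decreases, the claim follows. □

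#### Proof of Theorem 4

Constants in this proof may depend on $B$. Write
$$\Sigma^{-1}=\zeta^2M,\qquad M=\mathrm{diag}(y)\,R\,\mathrm{diag}(y),$$
where $R$ is a correlation matrix and $y$ has positive coordinates. With $\eta\sim\mathcal N(0,M)$, expanding the square gives
$$W(\zeta,y,R):=\frac{B-F_\gamma(\Sigma)}{\zeta^2}=\frac1\zeta\,\mathbb E\max_{z\in C(s)}\{2\eta'z-\zeta z'Mz\}.\tag{12}$$
Put $y_0:=\sqrt{2/\pi}$ and $W_0(\zeta):=B(1-\delta_{\rm DT})/\zeta^2$. Call $(y,R)$ *competitive* if $W(\zeta,y,R)\ge W_0(\zeta)$. We show that, for small $\zeta$, every competitive pair has $R=I$.

**Localization of $y$.** Dropping the quadratic term in (12) whenever $s$ has a zero coordinate gives
$$W\le\sum_j(2y_0y_j-\gamma^By_j^2).$$
By (2), $W_0\to By_0^2$. So competitive pairs satisfy $y\to y_0\mathbf 1$, uniformly as $\zeta\to0$.

**Localization of $R$.** Let $z^0_j:=s_j$ if $s_j\ne0$, and $z_j^0:=\mathrm{sign}(\eta_j)$ otherwise. Evaluating (12) at $z^0$ gives
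$$\sum_j(2y_0y_j-y_j^2)-\zeta^2y_0^2\sum_{i\ne j}M_{ij}\arcsin R_{ij}.$$
The maximum in (12) exceeds the value at $z^0$ by $O(\zeta)$. The excess is zero unless $|\eta_j|\le C\zeta$ for some $j$ with $s_j=0$. So sign vectors with at least two zeros add only $O(\zeta^3)$ to $W$.

Suppose that $j$ is the only zero, and put $a:=\zeta\sum_{l\ne j}M_{jl}s_l$ and $m:=\zeta M_{jj}$. The excess is
$$\max_{|z|\le1}\{2(\eta_j-a)z-mz^2\}-\big(2|\eta_j|-2a\,\mathrm{sign}(\eta_j)-m\big).$$
Its Lebesgue integral in $\eta_j$ is $2a^2+2m^2/3$. On its support, the density of $\eta_j$ is $y_0/(2y_j)+O(\zeta^2)$. Therefore, uniformly in $R$ and in $y$ near $y_0\mathbf 1$,
$$W=\sum_j(2y_0y_j-y_j^2)+\zeta^2U(y,R)+O(\zeta^3),\tag{13}$$
where
$$U(y,R):=\sum_j\frac{y_0}{y_j}\Big(\sum_{l\ne j}M_{jl}^2+\frac{M_{jj}^2}3\Big)-y_0^2\sum_{i\ne j}M_{ij}\arcsin R_{ij}.$$
In particular,
$$U(y_0\mathbf 1,R)-U(y_0\mathbf 1,I)=-y_0^4\sum_{i\ne j}R_{ij}(\arcsin R_{ij}-R_{ij})\le-\frac{y_0^4}6\sum_{i\ne j}R_{ij}^4.\tag{14}$$
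Since $W_0\ge W(\zeta,y_0\mathbf 1,I)$, competitive pairs also satisfy $R\to I$ uniformly.

**Local analysis.** Apply to (12) the change of variables of Lemma 1, which here reads $\eta=\zeta Mz+h$. For fixed $s$, the expected maximum is a finite sum of terms
$$\zeta^{|J^c|}\det M_{J^cJ^c}\int(\zeta z'Mz+2h'z)\,\varphi_M(\zeta Mz+h)\,dz_{J^c}\,dh_J.$$
Here $\varphi_M$ is the $\mathcal N(0,M)$ density, and the domains do not depend on $(\zeta,M)$. So $\zeta W$ extends smoothly to a neighbourhood of $(0,y_0\mathbf 1,I)$. It vanishes at $\zeta=0$ by (13), so $W$ also extends smoothly.

By (13), $W$ is strictly concave in $y$ near this point. By the implicit function theorem, its local maximum $\overline W(\zeta,R)$ over $y$ is smooth. We have $\overline W(\zeta,I)=W_0(\zeta)$. By (13) again,
$$H(\zeta,R):=\frac{\overline W(\zeta,R)-\overline W(\zeta,I)}{\zeta^2}$$
extends smoothly to $\zeta=0$, where it equals the left side of (14).

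For each small fixed $\zeta>0$, maximizing over $y$ amounts to minimizing (11) over all $t$ near $0$. So (10) and (11) give $H(\zeta,R)=O(\|R-I\|^4)$. Thus all derivatives of $H$ in $R$ of order at most three vanish at $R=I$, and the same holds for $\partial_\zeta H$. Taylor's theorem and (14) give
$$H(\zeta,R)\le H(0,R)+C\zeta\|R-I\|^4\le-(c-C\zeta)\|R-I\|^4$$
for some $c>0$. For small $\zeta$, every competitive pair therefore has $R=I$.

Consequently, $F_\gamma(\Sigma)\le B\delta_{\rm DT}$ forces $\Sigma$ to be diagonal. Since $\psi$ has a unique minimizer, it forces $\Sigma=\tau^{-2}I$. Finally, the infimum defining $\delta_\Sigma$ is either attained or equal to $1$, because the function $f$ in the proof of Proposition 1 is continuous and coercive with $f(0)=1$. The strict inequality follows. □
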